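\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\C{\mathbb C}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\calX{\mathcal X}
\def\calR{\mathcal R}
\def\calH{\mathcal H}
\def\calK{\mathcal K}
\def\calL{\mathcal L}
\def\calN{\mathcal N}
\def\calE{\mathcal E}
\def\bz{\mathbf z}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Finite-time controllability of neutral networks]{A sharp threshold for finite-time approximate controllability of neutral network systems with point delays}
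\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider transport networks of neutral type with finitely many point delays in the state, arbitrary bounded operators as delay coefficients, and finitely many scalar inputs whose delay operators have finite rank. Let $\Lambda$ be the sum of the transit times of the edges, and let $h$ be the greatest common divisor of the state delays ($h=0$ if they are incommensurable). We prove that for $h>\Lambda$ the state, history included, is not approximately controllable in any finite time. This threshold is sharp in $L^p$, $1<p<\infty$. Indeed, let $h\le\Lambda$, and suppose that every edge has its own inflow control or that the graph is a directed cycle controlled at one vertex. Then, without retarded terms, Baire generic compact neutral coefficients give approximate controllability in every time beyond an explicit one. We also exhibit a network which is approximately controllable in unbounded time, but in no finite time.
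\end{abstract}

\maketitle

\section{Introduction}\label{intro}

This paper is concerned with the time needed to control the network system of neutral type
\begin{align}\label{sys}
\begin{cases}
\partial_t\varrho(t)=c\,\partial_x\varrho(t)+q\,\varrho(t)+\displaystyle\sum_{i=1}^dL_iz(t-r_i)+B_1u_t,& t\ge0,\\
\varrho(t,1)=\mathbb B\varrho(t,0)+Ku(t),& t\ge 0,\\
z(t)=\varrho(t)+\displaystyle\sum_{i=1}^dD_iz(t-r_i)+K_1u_t,& t\ge0.
\end{cases}
\end{align}
The network has $m$ edges, and $\varrho(t),z(t)$ belong to $X=L^p([0,1],\C^m)$, $1\le p<\infty$. The matrices $c=\operatorname{diag}(c^j)$ and $q=\operatorname{diag}(q^j)$ satisfy $c^j>0$ and $c^j,1/c^j,q^j\in L^\infty(0,1)$. The matrix $\mathbb B\in\C^{m\times m}$ describes the transmission at the vertices, the input $u$ has values in $\C^n$, and $K\in\C^{m\times n}$. The delays are $0<r_1<\dots<r_d=r$, and $D_i,L_i\in\calL(X)$ are arbitrary bounded operators. We write $z_t,u_t$ for the histories on $[-r,0]$. The input operators $B_1,K_1$ are given by measures of bounded variation on $[-r,0]$, an atom at $0$ being allowed. We assume throughout that \emph{$B_1$ and $K_1$ have finite rank}, as is the case for finitely many point delays in the input. The state of \eqref{sys} is
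\[
(\varrho(t),z_t)\in\calX:=X\times L^p([-r,0],X).
\]

Systems of this kind, with general operator-valued delay kernels, were studied by El Gantouh and Hadd \cite{EH}. They prove well-posedness and give frequency domain conditions for the union of the reachable spaces over all times to be dense. Their criterion for $\calX$, \cite[Theorem 4.1]{EH}, closes with the assertion that a control time then exists. We ask how far this can be turned into controllability in a fixed time, independent of the target and of the accuracy.

When the delayed variable is finite-dimensional, much is known about this question. Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS2} proved that an approximately controllable network without delay terms is approximately controllable in the time
\[
\Lambda:=\ell_1+\dots+\ell_m,\qquad \ell_j:=\int_0^1\frac{dx}{c^j(x)};
\]
see \cite{HO} for control times of other hyperbolic systems. For difference delay equations in dimension $N$ the corresponding bound is $Nr$ \cite{CFMS1}, also in the presence of distributed delays \cite{F}. For neutral systems in $\R^N$, the critical time of exact controllability is $r$ times a controllability index \cite[Theorem 3.2]{RS}. For retarded systems in Banach spaces there are spectral controllability criteria, see \cite{Kl,NY}. We know of no result, however, which decides whether finitely many inputs can control the history of \eqref{sys}, a function of two variables, in a finite time. The bound $Nr$ says nothing when $N=\infty$.

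We show that the answer depends on the arithmetic of the delays. Let $h$ be the largest number of which all the $r_i$ are integer multiples, and put $h=0$ if there is none. Our main result (Corollary \ref{cor:iff}) is that, for a given network, given delays and $1<p<\infty$, some choice of the coefficients $D_i,L_i$ and of finitely many inputs makes \eqref{sys} approximately controllable in $\calX$ in a finite time if and only if
\begin{equation}\label{thr}
h\le\Lambda .
\end{equation}
For a single delay this reads $r\le\Lambda$. Thus increasing the speeds, which shortens the control time of a network without delay, eventually makes control in finite time impossible.

The necessity of \eqref{thr} (Theorem \ref{thm:neg}) requires no compactness, locality or spectral assumption on $D_i,L_i$. In the other direction we prove more than existence. If, for instance, the graph is a directed cycle with one vertex input and $L_i=0$, then Baire generic compact $D_i$ give approximate controllability in every time larger than an explicit $T_*$. When $r\le\Lambda$, the same holds for purely retarded systems, and $T_*=\Lambda+r$ is optimal on such a cycle among compact coefficients (Corollary \ref{cor:net}). Finally, Example \ref{ex} is approximately controllable in the sense of \cite{EH}, but in no finite time. So the last assertion of \cite[Theorem 4.1]{EH} fails if it is read as providing a uniform time.

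Studying reachability in bounded time through convolution relations goes back to Kamen \cite{Ka}; see also Yamamoto \cite{Y}. We combine this viewpoint with Cramer's rule and with the classical invariance of Kalman subspaces under feedback \cite{W}. It turns out that up to time $Nh$ all trajectories obey a convolution relation of length about $N\Lambda$. If $h>\Lambda$, controllability in finite time would allow us to shorten this relation indefinitely. The positive results rest on a Baire argument and on the completeness of eigenfunctions of finite-dimensional delay equations, cf.\ \cite{M}.

Section \ref{sec:back} fixes the notation and the notion of solution. The lower bound is proved in Section \ref{sec:neg}. In Section \ref{sec:pos} we construct controllable systems on a single edge, and in Section \ref{sec:app} we transfer them to networks.

\section{Some background on transport networks with delays}\label{sec:back}

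All spaces are complex, $p'$ is the conjugate exponent of $p$, and $\hat f(\mu)=\int e^{-\mu t}f(t)\,dt$. On the edge $j$ we introduce the variable $y=\int_x^1 1/c^j$ and multiply the unknowns by $\exp(-\int_x^1q^j/c^j)$. This is an isomorphism, after which $X=\prod_jL^p(0,\ell_j)$ and $c\,\partial_x+q$ becomes $-\partial_y$. The inflow is now at $y=0$, and $\mathbb B$ is multiplied on the right by an invertible diagonal matrix. We keep the names of all operators and use this normal form from now on.

Let $\varrho_0\in X$, $F\in L^p_{loc}([0,\infty),X)$ and $g\in L^p_{loc}([0,\infty),\C^m)$. The solution of $\partial_t\varrho+\partial_y\varrho=F$ with initial value $\varrho_0$ and inflow $g$ is
\begin{equation}\label{char}
\varrho^j(t,y)=\varrho_0^j(y-t)+g^j(t-y)+\int_0^{\min\{t,y\}}F^j(t-s,y-s)\,ds,
\end{equation}
where $\varrho_0$ and $g$ vanish for negative arguments. It is continuous in $t$ with values in $X$. Its trace at any point $y$, in particular the outflow, is in $L^p_{loc}$ as a function of $t$. Hence \eqref{sys} can be solved uniquely in steps of length $\min\{r_1,\ell_1,\dots,\ell_m\}$. The solution depends continuously on the data, and grows at most exponentially for compactly supported inputs. A solution starts \emph{from rest} if $\varrho_0$ and the initial histories vanish; we then extend it by zero to $t<0$.

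\begin{definition}
Let $\calR(T)\subset\calX$ be the space of the states $(\varrho(T),z_T)$ of the solutions from rest with $u\in L^p([0,T],\C^n)$. The system is approximately controllable in time $T$ if $\calR(T)$ is dense in $\calX$, and approximately controllable in unbounded time if $\bigcup_{T>0}\calR(T)$ is dense in $\calX$.
\end{definition}

The second notion is the $X\times L^p([-r,0],X)$-approximate controllability of \cite{EH}. The spaces $\calR(T)$ increase with $T$, since an input can be postponed.

Let $e_j(\mu)\in X$ be equal to $e^{-\mu y}$ on the edge $j$ and to $0$ on the other edges. We shall use two right inverses of $\mu+\partial_y$, namely
\begin{align*}
(R_+(\mu)f)^j(y)&=\int_0^ye^{-\mu(y-s)}f^j(s)\,ds,\\
(R_-(\mu)f)^j(y)&=-\int_y^{\ell_j}e^{-\mu(y-s)}f^j(s)\,ds.
\end{align*}
Both are entire $\calL(X)$-valued functions, and
\begin{gather}
\sup_{\pm\re\mu\ge0}\|R_\pm(\mu)\|<\infty,\qquad \|e_j(\mu)\|\le C\max\{1,e^{-\ell_j\re\mu}\},\label{bounds}\\
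\Ran\big(R_+(\mu)-R_-(\mu)\big)\subset\operatorname{span}\{e_1(\mu),\dots,e_m(\mu)\}.\label{rank}
\end{gather}
For $\varrho_0=0$, formula \eqref{char} gives $\hat\varrho=\sum_j\hat g^je_j+R_+\hat F$.

Finally, let $\Sigma$ be the set of all sums $n_1r_1+\dots+n_dr_d$ with integers $n_i\ge0$. It is locally finite. If $h>0$, it contains all large multiples of $h$. If $h=0$, two delays have an irrational ratio, and the gaps of $\Sigma$ tend to $0$. Hence for $h\le\Lambda$ the set $\Sigma+[0,\Lambda]$ contains a half-line, and we can define
\begin{equation}\label{Tstar}
t_*:=\min\big\{t\in\Sigma+\Lambda:\ [t-r,t]\subset\Sigma+[0,\Lambda]\big\},\qquad T_*:=t_*+r.
\end{equation}
If $r\le\Lambda$, then $t_*=\Lambda$ and $T_*=\Lambda+r$.

\section{A frequency domain obstruction to controllability in finite time}\label{sec:neg}

In this section $1\le p<\infty$ and $h>0$.

\subsection{Abstract setting}
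Put $\nu=r/h$. After inserting zero coefficients and relabelling, we may assume that the delays are $h,2h,\dots,\nu h$. Let $Z=X^\nu$ and $\bz(t)=(z(t),z(t-h),\dots,z(t-(\nu-1)h))$. Define
\begin{gather*}
Jx=(x,0,\dots,0),\qquad \mathbf L(x_1,\dots,x_\nu)=\sum_iL_ix_i,\\
\mathbf D(x_1,\dots,x_\nu)=\Big(\sum_iD_ix_i,x_1,\dots,x_{\nu-1}\Big),
\end{gather*}
and consider the system with free inflows
\begin{align}\label{open}
\begin{cases}
\partial_t\varrho+\partial_y\varrho=\mathbf L\bz(t-h)+f_1(t),\qquad \varrho(t,0)=g(t),\\
\bz(t)=J\varrho(t)+\mathbf D\bz(t-h)+f_2(t).
\end{cases}
\end{align}
Its state space $X\times L^p([-h,0],Z)$ is identified with $\calX$.

Fix a finite-dimensional space $Y\subset X$, with basis $y_1,\dots,y_l$, which contains the ranges of $B_1$ and $K_1$. We call the data $(g,f_1,f_2)$ \emph{admissible} if they are $L^p$ functions with compact support in $[0,\infty)$, $f_1$ has values in $Y$, and $f_2$ has values in $JY$. A solution of \eqref{sys} solves \eqref{open} with $g$ equal to its own inflow. Therefore every element of $\calR(T)$ is the state at time $T$ of a solution of \eqref{open} from rest, with admissible data supported in $[0,T]$.

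Let $M_\pm(\mu)=\mathbf D+JR_\pm(\mu)\mathbf L$. Let $H_\pm(\mu):\C^{m+2l}\to Z$ be the operator whose columns are, in this order,
\[
Je_1(\mu),\dots,Je_m(\mu),\quad JR_\pm(\mu)y_1,\dots,JR_\pm(\mu)y_l,\quad Jy_1,\dots,Jy_l .
\]
We abbreviate $M=M_+$, $H=H_+$ and $w=e^{-\mu h}$. For a solution from rest with compactly supported data we have, when $\re\mu$ is large,
\begin{equation}\label{lap}
\hat\bz=(I-wM)^{-1}\Big(\sum_j\hat g^jJe_j+JR_+\hat f_1+\hat f_2\Big).
\end{equation}
For admissible data the last bracket is $H\hat v$, where $v$ is the vector of their coordinates.

\subsection{Convolution relations and the lower bound}

\begin{definition}
A relation of order $N$ and length $a$ is a nonzero function $\phi\in C_c^\infty(\R,Z')$, supported in $[0,a]$, such that
\[
\hat\phi(\mu)M(\mu)^kH(\mu)=0,\qquad \mu\in\C,\quad 0\le k<N.
\]
\end{definition}

In the left half-plane, the exponential growth rate of $M^kH$ may be proportional to $k$. A direct application of Cramer's rule would thus give a length of order $N^2$. The next lemma uses \eqref{rank} to obtain a linear bound, which does not depend on $Y$.

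\begin{lemma}\label{lem:rel}
For all $N\ge1$ and $a>N\Lambda$ there is a relation of order $N$ and length $a$.
\end{lemma}

\begin{proof}
List the columns of $H_\pm,M_\pm H_\pm,\dots,M_\pm^{N-1}H_\pm$, in this order, as $v_1^\pm,v_2^\pm,\dots$. We claim that, for every $\mu$ and every index $b$,
\begin{equation}\label{tri}
v_b^+-v_b^-\in\operatorname{span}\{v_1^+,\dots,v_{b-1}^+\}.
\end{equation}
Let $E=\operatorname{span}\{Je_1,\dots,Je_m\}$. Write $v_b^\pm=M_\pm^kx_\pm$, where $x_\pm$ are corresponding columns of $H_\pm$. Then
\[
v_b^+-v_b^-=M_+^k(x_+-x_-)+\sum_{i=0}^{k-1}M_+^i(M_+-M_-)M_-^{k-1-i}x_- .
\]
By \eqref{rank}, the sum lies in $\sum_{i<k}M_+^iE$. The first term lies in $M_+^kE$, and it vanishes if $x_+$ is one of the first $m$ columns. This proves \eqref{tri}.

The $v_b^+$ are entire. So, for $\mu$ outside a discrete set, the dimension $\rho_b$ of the span of $v_1^+,\dots,v_b^+$ takes its maximal value, for every $b$. Call such $\mu$ regular. With $\rho_0=0$, let $b_1<\dots<b_s$ be the indices at which $\rho_b>\rho_{b-1}$ for regular $\mu$. For these $\mu$, the vectors $v_{b_i}^+$ with $b_i\le b$ form a basis of the span of $v_1^+,\dots,v_b^+$. By \eqref{tri}, the family $(v_{b_i}^-)$ is then obtained from $(v_{b_i}^+)$ by a triangular matrix with unit diagonal.

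Fix a regular $\mu_0$. Since $\dim Z=\infty$, there are $x_0\in Z$ and $\Gamma\in\calL(Z,\C^{s+1})$ such that $\Gamma x_0,\Gamma v_{b_1}^+(\mu_0),\dots,\Gamma v_{b_s}^+(\mu_0)$ are linearly independent. Define a nonzero entire function $\Phi:\C\to Z'$ by
\begin{align*}
\Phi(\mu)x&=\det\big[\Gamma x,\Gamma v_{b_1}^+(\mu),\dots,\Gamma v_{b_s}^+(\mu)\big]\\
&=\det\big[\Gamma x,\Gamma v_{b_1}^-(\mu),\dots,\Gamma v_{b_s}^-(\mu)\big].
\end{align*}
The second equality, and the identities $\Phi v_b^+=0$ for all $b$, hold for regular $\mu$ and hence for all $\mu$.

By \eqref{bounds} and the first expression, $\Phi$ is bounded for $\re\mu\ge0$. For $\re\mu\le0$ we use the second expression. There $M_-$ and the last $2l$ columns of $H_-$ are bounded, and each $e_j$ enters at most $N$ of the vectors $v_b^-$. Hence $\|\Phi(\mu)\|\le Ce^{-N\Lambda\re\mu}$. Take $0\ne\beta\in C_c^\infty(0,a-N\Lambda)$. By the Paley--Wiener theorem, $\hat\beta\Phi=\hat\phi$ for a smooth function $\phi$ supported in $[0,a]$. This is the required relation.
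\end{proof}

\begin{lemma}\label{lem:van}
Let $\phi$ be a relation of order $N$. For every solution of \eqref{open} from rest with admissible data,
\[
(\phi*\bz)(t):=\int\phi(s)\bz(t-s)\,ds=0,\qquad t\le Nh.
\]
\end{lemma}

\begin{proof}
By \eqref{lap} and the definition of a relation,
\[
\widehat{\phi*\bz}=\hat\phi\,(I-wM)^{-1}H\hat v=e^{-Nh\mu}\,\hat\phi\,M^N(I-wM)^{-1}H\hat v .
\]
The factor following $e^{-Nh\mu}$ is holomorphic and $O(|\mu|^{-2})$ in a right half-plane. The claim follows by moving the line of integration in the inversion formula to $+\infty$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:neg}
Let $1\le p<\infty$ and $h>\Lambda$. Let the number of inputs, the matrices $\mathbb B,K$, the operators $D_i,L_i\in\calL(X)$ and the finite rank operators $B_1,K_1$ be arbitrary. Then \eqref{sys} is not approximately controllable in any time $T>0$.
\end{theorem}

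\begin{proof}
Suppose that $\calR(T)$ is dense, and fix $N$ with $N(h-\Lambda)\ge T$. Let $a_0\ge0$ be the infimum of the lengths of the relations of order $N$. By Lemma \ref{lem:rel}, $a_0\le N\Lambda$. Choose a relation $\phi$ of order $N$ and length $a<a_0+h/2$. Then
\begin{equation}\label{room}
T+a-h\le Nh .
\end{equation}
We shall construct a relation of order $N$ and length $a-h/2$, which is a contradiction.

\emph{Step 1: all free solutions obey the relation.} For $\zeta\in\calX$, let $\bz^\zeta$ be the solution of \eqref{open} with initial state $\zeta$ and $g=f_1=f_2=0$. It is defined on $[-h,\infty)$, so that $\zeta\mapsto(\phi*\bz^\zeta)(a-h)$ is a bounded functional on $\calX$. If $\zeta\in\calR(T)$, then $\bz^\zeta=\bz(T+\cdot)$ for a solution $\bz$ from rest with admissible data. By Lemma \ref{lem:van} and \eqref{room}, the functional vanishes on $\calR(T)$, and hence on $\calX$. Applying it to the later states of $\bz^\zeta$, we obtain
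\begin{equation}\label{free}
(\phi*\bz^\zeta)(t)=0,\qquad t\ge a-h,\quad\zeta\in\calX .
\end{equation}

\emph{Step 2: the relation annihilates the transfer function.} Let $\bz$ be a solution from rest with admissible data supported in $[0,T]$. Then $\phi*\bz$ vanishes for $t\le Nh$ by Lemma \ref{lem:van}, and for $t\ge T+a-h$ by \eqref{free}. By \eqref{room} it vanishes identically. Hence, for large $\re\mu$,
\begin{equation}\label{trans}
\hat\phi\,(I-wM)^{-1}H=0 .
\end{equation}

\emph{Step 3: a shorter relation.} Take $0\ne\beta\in C_c^\infty(0,h/2)$. For $x\in Z$, let $\bz_x$ be the solution from rest with $g=f_1=0$ and $f_2(t)=\beta(t)x$. These data need not be admissible. The formula $\phi_1(t)x=(\phi*\bz_x)(t)$ defines a smooth $Z'$-valued function which vanishes for $t\le0$. The solution $\bz_x$ is free after the time $h/2$, so \eqref{free} shows that $\phi_1(t)=0$ for $t\ge a-h/2$. By \eqref{lap},
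\[
\hat\phi_1=\hat\beta\,\hat\phi\,(I-wM)^{-1}
\]
for large $\re\mu$. In particular $\phi_1\ne0$, and $\hat\phi_1H=0$ by \eqref{trans}. Moreover, for $k<N$,
\[
w\,\hat\phi_1M^{k+1}H=\hat\phi_1M^kH-\hat\beta\,\hat\phi M^kH=\hat\phi_1M^kH .
\]
By induction and analytic continuation, $\hat\phi_1M^kH=0$ on $\C$ for $k\le N$. Thus $\phi_1$ is a relation of order $N$ and length $a-h/2<a_0$.
\end{proof}

\begin{remark}\label{rem:hist}
In \cite{EH} the density of the histories $z_T$ alone is also considered. For this weaker property we obtain only a finite lower bound. Let $h>\Lambda$ and $N=\lceil h/\Lambda\rceil-1$, and take a relation $\phi$ of order $N$ and length $a\in(N\Lambda,h]$. Then $(\phi*\bz)(T+a-h)$ is a nonzero bounded functional of $z_T$, and it vanishes on reachable histories under \eqref{room}. So their density requires $T\ge h+N(h-\Lambda)$, which is asymptotic to $h^2/\Lambda$ as $h/\Lambda\to\infty$. We do not know whether this bound is sharp.
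\end{remark}

\section{Approximate controllability in finite time on a single edge}\label{sec:pos}

In this section $1<p<\infty$ and $X=L^p(0,\Lambda)$, and we study
\begin{align}\label{line}
\begin{cases}
\partial_t\varrho+\partial_y\varrho=\sum_iL_iz(t-r_i),\qquad\varrho(t,0)=u(t),\\
z(t)=\varrho(t)+\sum_iD_iz(t-r_i).
\end{cases}
\end{align}
Let $\calK(X)$ denote the compact operators on $X$. We treat two cases together, each parametrized by $C=(C_1,\dots,C_d)\in\calK(X)^d$:
\begin{itemize}
\item[\textbf{(N)}] $h\le\Lambda$, $D_i=C_i$ and $L_i=0$;
\item[\textbf{(R)}] $r\le\Lambda$, $L_i=C_i$ and $D_i=0$.
\end{itemize}

\subsection{Finite-dimensional delay equations}
Let $\Omega=(2\pi\mathrm i/\Lambda)\mathbb Z$, and let $\mathsf A$ be a diagonal $N\times N$ matrix with entries in $\Omega$. In case (N) put $Q(\mu)=I$ and $\calH^s=L^s([-r,0],\C^N)$. In case (R) put $Q(\mu)=\mu-\mathsf A$ and $\calH^s=\C^N\times L^s([-r,0],\C^N)$. For $N\times N$ matrices $\mathsf C_1,\dots,\mathsf C_d$, let
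\[
\mathsf C(\mu)=\sum_ie^{-\mu r_i}\mathsf C_i,\qquad\Delta(\mu)=Q(\mu)-\mathsf C(\mu).
\]
We call $(\mathsf C_i)$ \emph{simple} if $\det\mathsf C_d\ne0$ and all zeros of $\det\Delta$ are simple and lie outside $\Omega$. At such a zero $\lambda$, the function $\Delta^{-1}$ has a simple pole. Its residue has the form $x_\lambda\psi_\lambda$, where $x_\lambda$ spans $\ker\Delta(\lambda)$ and $\psi_\lambda$ is a nonzero row vector. Put $\mathbf e_\lambda=e^{\lambda\cdot}x_\lambda$ in case (N), and $\mathbf e_\lambda=(x_\lambda,e^{\lambda\cdot}x_\lambda)$ in case (R). Let $\calE$ be the linear span of the $\mathbf e_\lambda$.

The second part of the following lemma is of a classical type, cf.\ \cite{M}. We include the short proof.

\begin{lemma}\label{lem:fd}
The simple tuples are dense in $(\C^{N\times N})^d$. For a simple tuple, $\calE$ is dense in $\calH^s$ for all $1<s<\infty$.
\end{lemma}

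\begin{proof}
After a small change of $\mathsf C_d$, we may assume that $\mathsf C_d$ has $N$ distinct nonzero eigenvalues and that $\det\mathsf C(\alpha)\ne0$ for all $\alpha\in\Omega$. We show that $(\mathsf C_i/\kappa)$ is then simple for all $\kappa\ne0$ outside a countable set.

For each $\alpha\in\Omega$, the polynomial $\kappa\mapsto\det(\kappa Q(\alpha)-\mathsf C(\alpha))$ is nonzero, and we exclude its roots. For $\mu\notin\Omega$,
\[
\det(\kappa Q(\mu)-\mathsf C(\mu))=\det Q(\mu)\prod_j(\kappa-\kappa_j(\mu)),
\]
where the $\kappa_j(\mu)$ are the eigenvalues of $Q(\mu)^{-1}\mathsf C(\mu)$. Multiplied by $e^{\mu r}$ in case (N), and by $\mu e^{\mu r}$ in case (R), this matrix tends to $\mathsf C_d$ as $\mu\to-\infty$. So its eigenvalues are distinct and tend to infinity there. Consequently its discriminant has only countably many zeros, away from which the $\kappa_j$ are locally holomorphic and nonconstant. It remains to exclude the values of the $\kappa_j$ at these zeros and their critical values.

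Now let the tuple be simple, and let a functional on $\calH^s$ annihilate $\calE$. It is represented by a row vector $\gamma_0$, with $\gamma_0=0$ in case (N), and a row function $\gamma\in L^{s'}$. Put $G(\mu)=\gamma_0+\int_{-r}^0e^{\mu\theta}\gamma(\theta)\,d\theta$. Then $G(\lambda)x_\lambda=0$ at all zeros of $\det\Delta$, so that $G\Delta^{-1}$ is entire. An entire quotient of entire functions of exponential type is of exponential type \cite{Le}. Furthermore, $G\Delta^{-1}$ is bounded on a half-plane $\re\mu\ge\omega$. It is bounded on the real axis as well, because $e^{\mu r}\Delta(\mu)\to-\mathsf C_d$ as $\mu\to-\infty$. By the Phragm\'en--Lindel\"of principle in the quadrants $\{\re\mu<\omega,\ \pm\im\mu>0\}$, it is bounded and hence constant. Its limit at $+\infty$ is $0$. Thus $G=0$, which gives $\gamma_0=0$ and $\gamma=0$.
\end{proof}

\subsection{Generic compact coefficients}
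A short pulse crosses the edge in the time $\Lambda$, and its echoes are present at the times in $\Sigma+[0,\Lambda]$. If these times cover an interval of length $r$, a small change of the coefficients acts as an almost arbitrary small forcing on that interval. We use this forcing to leave only finitely many modes excited.

\begin{theorem}\label{thm:pos}
Let $1<p<\infty$. In each of the cases {\rm(N)} and {\rm(R)} there is a dense $G_\delta$ set of $C\in\calK(X)^d$ for which \eqref{line} is approximately controllable in every time $T>T_*$.
\end{theorem}

\begin{proof}
Let $\calX_0=\{0\}\times L^p([-r,0],X)$ in case (N), and $\calX_0=\calX$ in case (R). For $\zeta\in\calX_0$, $\eta>0$ and $T>T_*$, consider the set of all $C$ with $\operatorname{dist}(\zeta,\calR(T))<\eta$. It is open, since for a fixed input the state at time $T$ depends continuously on $C$. It suffices to prove that this set is dense. Indeed, $\calX_0$ is separable and $\calR(T)$ increases, so Baire's theorem then yields a dense $G_\delta$ set on which $\calX_0\subset\overline{\calR(T)}$ for all $T>T_*$. In case (N) this implies $\overline{\calR(T)}=\calX$, because $\varrho(T)=u(T-\cdot)$ can be prescribed freely.

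\emph{Step 1: reduction to finite rank.} The functions $e^{\alpha y}$, $\alpha\in\Omega$, will be called modes. For $N$ odd, let $\iota:\C^N\to X$ be the synthesis operator of the $N$ lowest modes, and let $P:X\to\C^N$ give the corresponding Fourier coefficients. Define $\mathsf A$ by $\iota\mathsf A=-\partial_y\iota$. By M.~Riesz's theorem, $\iota P$ and its adjoint tend strongly to the identity as $N\to\infty$. Hence $\iota PC_i\iota P\to C_i$ in norm. In view of Lemma \ref{lem:fd}, it is therefore enough to consider
\[
C_i=\iota\mathsf C_iP,\qquad\zeta=\sum_{\lambda\in F}\zeta_\lambda\,\iota\mathbf e_\lambda,
\]
where $(\mathsf C_i)$ is simple, $F$ is a finite set of zeros of $\det\Delta$, and $\zeta_\lambda\in\C$. We shall find $C'$, arbitrarily close to $C$, for which $\zeta\in\calR(T)$.

\emph{Step 2: the perturbation.} Assign to each $t\in[t_*-r,t_*]$ the largest $\sigma\in\Sigma$ with $\sigma\le\min\{t,t_*-\Lambda\}$. By \eqref{Tstar}, this divides $[t_*-r,t_*]$, up to finitely many points, into nondegenerate intervals $I_\sigma$ such that
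\[
I_\sigma\subset[\sigma,\sigma+\Lambda],\qquad\sigma+\Lambda\le t_* .
\]
From now on $\sigma$ runs over the finitely many indices of these intervals. Write
\[
\sigma=r_{i(\sigma,1)}+\dots+r_{i(\sigma,s_\sigma)},\qquad s_\sigma\ge0 .
\]
For each pair $(\sigma,j)$ with $1\le j\le s_\sigma$, choose a block of $N$ further modes, all blocks being disjoint. Denote its synthesis and coefficient operators by $\iota_{\sigma,j}$ and $P_{\sigma,j}$. Let $Y$ be the span of all the modes chosen, including the first $N$. In case (R) only $\sigma=0$ occurs, and there are no further blocks.

Let $\calN$ be the space of all $k\in L^{p'}([t_*-r,t_*],\C^N)$, extended by zero to $\R$, such that
\[
\int_{I_\sigma}k(t)\,x(t-\sigma)\,dt=0\qquad\text{for all $\sigma$ and all $x\in Y$}.
\]
It is closed and of finite codimension. For $\varepsilon>0$ and $k\in\calN$ define
\begin{gather*}
P_{\sigma,0}x=\varepsilon^{-s_\sigma-1}\int_{I_\sigma}k(t)\,x(t-\sigma)\,dt,\qquad
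P'=P+\varepsilon\sum_\sigma P_{\sigma,s_\sigma},\\
C_i'=\iota\mathsf C_iP'+\varepsilon\sum_{(\sigma,j):\ i(\sigma,j)=i}\iota_{\sigma,j}P_{\sigma,j-1}.
\end{gather*}
If first $\varepsilon$ and then $\|k\|$ are taken small, $C'$ is as close to $C$ as we wish. We fix $\varepsilon$.

\emph{Step 3: the response to a pulse.} Let $\delta=T-T_*$. We claim that there is $k_0\in L^{p'}([0,t_*],\C^N)$, independent of $k$, with the following property. Let $\Xi$ be the solution from rest of
\begin{equation}\label{Xi}
\begin{aligned}
&\Xi=\textstyle\sum_i\mathsf C_i\Xi(\cdot-r_i)+k_0+k&&\text{in case (N)},\\
&\Xi=a+k_0+k,\quad\dot a=\mathsf Aa+\textstyle\sum_i\mathsf C_i\Xi(\cdot-r_i)&&\text{in case (R)}.
\end{aligned}
\end{equation}
Then, for every $v\in C_c^\infty(0,\delta)$, the system with coefficients $C'$ has a solution from rest with
\begin{equation}\label{resp}
z(t)=\iota(\Xi*v)(t),\qquad t\ge t_*+\delta=T-r,
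\end{equation}
and with $\varrho(T)=0$ in case (N), $\varrho(T)=z(T)$ in case (R).

Observe that any operator in $\calL(X,\C^N)$, applied to $v(t-\cdot)$, gives the convolution of $v$ with its kernel, which is an $L^{p'}$ function on $[0,\Lambda]$.

In case (R), let $k_0$ be the kernel of $P$, and put $z(t)=v(t-\cdot)+\iota(a*v)(t)$. The kernel of $P'$ is $k_0+k$, and $P'\iota=I$. Hence $P'z=\Xi*v$ and
\[
(\partial_t+\partial_y)z=\iota\,(\dot a-\mathsf Aa)*v=\sum_iC_i'z(\cdot-r_i).
\]
So $z$ solves \eqref{line} with the input $u(t)=z(t,0)$, and \eqref{resp} holds.

In case (N), take $u=v$, so that $\varrho(t)=v(t-\cdot)$. Put $\xi=P'z$ and $\xi_{\sigma,j}=P_{\sigma,j}z$. The equation for $z$ reads
\begin{equation}\label{zeq}
z=\varrho+\iota\sum_i\mathsf C_i\xi(\cdot-r_i)+\varepsilon\sum_{\sigma}\sum_{j=1}^{s_\sigma}\iota_{\sigma,j}\,\xi_{\sigma,j-1}(\cdot-r_{i(\sigma,j)}).
\end{equation}
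The blocks are disjoint and $P_{\sigma,0}$ vanishes on $Y$. Therefore
\begin{gather*}
\xi_{\sigma,0}=P_{\sigma,0}\varrho,\qquad
\xi_{\sigma,j}=P_{\sigma,j}\varrho+\varepsilon\,\xi_{\sigma,j-1}(\cdot-r_{i(\sigma,j)})\quad(j\ge1),\\
\xi=\sum_i\mathsf C_i\xi(\cdot-r_i)+P\varrho+\varepsilon\sum_\sigma\xi_{\sigma,s_\sigma}.
\end{gather*}
Solving the recursion, we find that the only term of $\varepsilon\xi_{\sigma,s_\sigma}$ which depends on $k$ is
\[
\varepsilon^{s_\sigma+1}(P_{\sigma,0}\varrho)(\cdot-\sigma)=(k\mathbf 1_{I_\sigma})*v .
\]
The other terms are convolutions of $v$ with fixed kernels supported in $[0,\sigma+\Lambda]\subset[0,t_*]$. Let $k_0$ be the sum of all these kernels and of the kernel of $P$. Then $\xi=\Xi*v$. For $t\ge t_*+\delta$ the first and the last term on the right of \eqref{zeq} vanish, and the middle one equals $\iota\xi$. This proves the claim.

\emph{Step 4: the choice of $k$.} Let $\Theta(k)\in\calH^{p'}$ be the state of \eqref{Xi} at the time $t_*$, that is, $\Xi_{t_*}$ in case (N) and $(a(t_*),\Xi_{t_*})$ in case (R). The map $\Theta$ is affine and continuous. The part $\widetilde\Xi$ of $\Xi$ which is due to $k$ vanishes before $t_*-r$. On $[t_*-r,t_*]$ it satisfies $\widetilde\Xi=k+V\widetilde\Xi$, where the bounded operator $V$ moves the left end of a support to the right by at least $r_1$. Hence $V$ is nilpotent, and $k\mapsto\widetilde\Xi_{t_*}$ is an isomorphism of $L^{p'}$ spaces. It follows that $\Theta$ maps $\calN$ homeomorphically onto a closed affine subspace of finite codimension in $\calH^{p'}$.

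A dense linear subspace meets such an affine subspace in a dense subset of the latter. (Choose a finite-dimensional complement inside the dense subspace, and project along it.) By Lemma \ref{lem:fd}, the set of $k\in\calN$ with $\Theta(k)\in\calE$ is therefore dense in $\calN$.

For a zero $\lambda$ of $\det\Delta$, put
\[
c_\lambda(k)=\psi_\lambda Q(\lambda)\big(\hat k_0(\lambda)+\hat k(\lambda)\big).
\]
Since $\lambda\notin\Omega$, the matrix $Q(\lambda)$ is invertible, and $e^{-\lambda t}$ is not a finite combination of modes on any interval. So the continuous affine function $c_\lambda$ is not constant on $\calN$. Consequently there are arbitrarily small $k\in\calN$ such that $\Theta(k)\in\calE$ and $c_\lambda(k)\ne0$ for all $\lambda\in F$. Fix one of them.

\emph{Step 5: the choice of $v$.} After the time $t_*$, equation \eqref{Xi} is homogeneous. Since $\Theta(k)\in\calE$, the function $\Xi$ is there a finite combination of the solutions $e^{\lambda t}x_\lambda$. Comparing residues in $\hat\Xi=\Delta^{-1}Q\,(\hat k_0+\hat k)$, we obtain
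\[
\Xi(t)=\sum_{\lambda\in F'}c_\lambda(k)\,e^{\lambda t}x_\lambda,\qquad t>t_*,
\]
for a finite set $F'\supset F$. Distinct exponentials are linearly independent on $(0,\delta)$. We can thus choose $v\in C_c^\infty(0,\delta)$ with $c_\lambda(k)\hat v(\lambda)e^{\lambda T}=\zeta_\lambda$ for $\lambda\in F$, and $\hat v(\lambda)=0$ for $\lambda\in F'\setminus F$. By \eqref{resp},
\[
z(T+\theta)=\sum_{\lambda\in F}\zeta_\lambda e^{\lambda\theta}\iota x_\lambda,\qquad\theta\in[-r,0],
\]
and the state at the time $T$ is $\zeta$.
\end{proof}

For $r\le\Lambda$, the next result shows that no compact coefficients give a time below $T_*$.

\begin{proposition}\label{prop:time}
If all $D_i$ and $L_i$ are compact and $T<\Lambda+r$, then \eqref{line} is not approximately controllable in time $T$.
\end{proposition}

\begin{proof}
Let $\varrho^0(t)=u(t-\cdot)$ and $\Psi_0u=(\varrho^0(T),\varrho^0_T)$ for $u\in L^p(0,T)$. We have $\|\varrho^0_T\|^p=\int|u(s)|^p\chi(s)\,ds$, where $\chi(s)$ is the length of $[T-r,T]\cap[s,s+\Lambda]$. This function is continuous, and positive on $[0,T)$. Also $\|\varrho^0(T)\|$ is the norm of $u$ on $[T-\Lambda,T]$. Hence $\Psi_0$ is bounded below. Its range has infinite codimension, since $\varrho_T^0(\theta,y)$ depends only on $\theta-y$.

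For $S\in\calK(X)$, the map $u\mapsto S\varrho^0\in L^p([0,T],X)$ is compact. Indeed, for $S$ of finite rank it consists of convolutions with $L^{p'}$ kernels on a bounded interval, and the general case follows by approximation. The differences $\varrho-\varrho^0$ and $z-\varrho^0$ solve \eqref{line} with zero inflow and with the additional forcing terms $\sum_iL_i\varrho^0(\cdot-r_i)$ and $\sum_iD_i\varrho^0(\cdot-r_i)$. So $u\mapsto(\varrho(T),z_T)$ is a compact perturbation of $\Psi_0$. A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index \cite[Theorem IV.5.26]{K}. Thus $\calR(T)$ is closed and has infinite codimension.
\end{proof}

\section{Application: the threshold for transport networks}\label{sec:app}

We return to \eqref{sys}. Let $\mathsf e_1,\dots,\mathsf e_m$ be the standard basis of $\C^m$, and consider the following conditions on the network and its boundary inputs:
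\begin{itemize}
\item[\textbf{(H1)}] $\Ran K=\C^m$;
\item[\textbf{(H2)}] $K=\mathsf e_1$ and $\mathbb B\mathsf e_j=b_j\mathsf e_{j+1}$, with indices modulo $m$ and $b_1,\dots,b_{m-1}\ne0$;
\item[\textbf{(H3)}] the $\ell_j$ are commensurable, and the network with $D_i=L_i=0$ and $B_1=K_1=0$ is approximately controllable in unbounded time.
\end{itemize}
Under (H1) the inflow of each edge is controlled separately. Condition (H2) describes a directed cycle, or a directed path, with a single vertex input.

\begin{lemma}\label{lem:line}
Assume one of {\rm(H1)--(H3)} and $B_1=K_1=0$. There is an isomorphism $W:L^p(0,\Lambda)\to X$ with the following property, for all $D_i,L_i\in\calL(X)$. If $(\varrho,z)$ is a solution of \eqref{line} from rest with the coefficients $W^{-1}D_iW$ and $W^{-1}L_iW$, then $(W\varrho,Wz)$ is a solution of \eqref{sys} from rest for some input in $L^p_{loc}$. Under {\rm(H2)}, all solutions of \eqref{sys} from rest arise in this way.
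\end{lemma}

\begin{proof}
Under (H1) or (H2), cut $(0,\Lambda)$ into consecutive intervals of lengths $\ell_1,\dots,\ell_m$. Let $W$ place the $j$th piece of a function on the edge $j$, multiplied by $1$ under (H1) and by $b_1\cdots b_{j-1}$ under (H2). The equations on the edges are preserved. The inflow minus $\mathbb B$ times the outflow is an $L^p_{loc}$ function with values in $\Ran K$, and this gives the input. Under (H2), the conditions at the uncontrolled vertices say exactly that the pieces fit together, which proves the converse.

Under (H3), cut the edges into $N$ pieces of a common length $\tau$. We obtain an equivalent network with matrices $\mathbb B',K'$. Without delay terms, its solutions from rest take values in $\sum_k\Ran(\mathbb B')^kK'$. So this space is $\C^N$, and the pair $(\mathbb B',K')$ is controllable. By Heymann's lemma and pole placement \cite[Chapter 2]{W}, there is a matrix $G$ such that $\mathbb B'+K'G$ is nilpotent and has a cyclic vector $f_1\in\Ran K'$. Put $f_{j+1}=(\mathbb B'+K'G)f_j$ and
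\[
(Wx)(y)=\sum_{j=1}^Nx(y+(j-1)\tau)\,f_j,\qquad0<y<\tau .
\]
This is an isomorphism which preserves the equations on the edges. The inflow of $W\varrho$ is $\varrho(t,0)f_1$ plus $\mathbb B'+K'G$ times its outflow, which has the required form.
\end{proof}

Conjugation by $W$ is a homeomorphism between the spaces of compact operators. Hence Theorem \ref{thm:pos} and Proposition \ref{prop:time} give the following.

\begin{corollary}\label{cor:net}
Let $1<p<\infty$ and $B_1=K_1=0$, and assume one of {\rm(H1)--(H3)}.
\begin{itemize}
\item[(a)] If $h\le\Lambda$ and all $L_i=0$, then for a dense $G_\delta$ set of $(D_i)\in\calK(X)^d$ the system \eqref{sys} is approximately controllable in every time $T>T_*$.
\item[(b)] If $r\le\Lambda$ and all $D_i=0$, then for a dense $G_\delta$ set of $(L_i)\in\calK(X)^d$ it is approximately controllable in every time $T>\Lambda+r$.
\item[(c)] Under {\rm(H2)}, no compact $D_i,L_i$ make it approximately controllable in a time $T<\Lambda+r$.
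\end{itemize}
\end{corollary}

Taking $K=I$ in (a) and using Theorem \ref{thm:neg}, we arrive at the main result.

\begin{corollary}\label{cor:iff}
Let $1<p<\infty$, and fix the network $(c,q,\mathbb B)$ and the delays $r_1,\dots,r_d$. The following assertions are equivalent:
\begin{itemize}
\item[(a)] for some $n$, some $K$, some $D_i,L_i\in\calL(X)$ and some $B_1,K_1$ of finite rank, the system \eqref{sys} is approximately controllable in a finite time;
\item[(b)] $h\le\Lambda$.
\end{itemize}
\end{corollary}

For instance, take a cycle with $\Lambda=1$. With the delays $2$ and $4$, no coefficients and no finite number of inputs give a finite control time. With the delays $3$ and $4$ we have $\Sigma+[0,1]=[0,1]\cup[3,5]\cup[6,\infty)$. So one vertex input suffices in every time $T>14$, for suitable $D_1,D_2$ of arbitrarily small norm.

\begin{remark}
The general state delay operators of \cite{EH} are given by operator-valued measures. Let $S\subset(0,r]$ contain $r$, and allow all such measures carried by $-S$. For $1<p<\infty$, a finite control time is then attainable, in the sense of Corollary \ref{cor:iff}(a), if and only if $S$ is not contained in $h'\N$ for any $h'>\Lambda$. Indeed, if $S\subset h'\N$, the delays are point delays and Theorem \ref{thm:neg} applies. Otherwise, for each of the finitely many numbers $r/k>\Lambda$, $k\in\N$, pick an element of $S$ which is not a multiple of it. Together with $r$, these delays satisfy \eqref{thr}.
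\end{remark}

We close by showing that Theorem \ref{thm:neg} is an obstruction to a uniform time only.

\begin{example}\label{ex}
Take a loop of transit time $\Lambda$ with the Kirchhoff condition and one vertex input. Let there be a single delay $r>\Lambda$, let $L_1=0$, and let $D_1$ be the multiplication by $y$. This system belongs to the class of \cite{EH}. By Lemma \ref{lem:line} we may regard the inflow $u$ as the input, so that
\[
z(t,y)=\sum_{k\ge0}y^ku(t-y-kr).
\]
Suppose that $u$ vanishes after $s_0=T-r-\Lambda$. Then $\varrho(T)=0$. Put
\[
\Pi(s,y)=\sum_{k\ge1}y^ku(s_0+s-kr),\qquad0\le s<r .
\]
As $T$ and $u$ vary, $\Pi$ runs through all polynomials in $y$ with coefficients in $L^p(0,r)$ and without constant term. These are dense in $L^p((0,r)\times(0,\Lambda))$. Write $r+\Lambda+\theta-y=s+jr$, with $0\le s<r$ and an integer $j\ge0$. Then $z_T(\theta,y)=y^j\,\Pi(s,y)$. The map $(\theta,y)\mapsto(s,y)$ is a measure-preserving bijection up to null sets, and the factor $y^j$ is bounded and nonzero. Neither depends on $T$. Hence the closure of $\bigcup_T\calR(T)$ contains $\{0\}\times L^p([-r,0],X)$. Since $\varrho(T)$ can be prescribed freely for $T>\Lambda$, the system is approximately controllable in unbounded time. By Theorem \ref{thm:neg}, it is approximately controllable in no finite time.
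\end{example}

\end{document}
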